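\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[cmex10]{amsmath}
\usepackage{bm}
\usepackage{cite}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{proposition}{\quad Proposition}
\newtheorem{lemma}[proposition]{\quad Lemma}
\newtheorem{corollary}[proposition]{\quad Corollary}
\newtheorem{theorem}[proposition]{\quad Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\ind}[1]{\bm{1}\{#1\}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Rrel}{R_{\mathrm{rel}}}
\newcommand{\Ropt}{R_{\mathrm{opt}}}
\newcommand{\Rind}{R_{\mathrm{ind}}}

\begin{document}

\title{Energy-Efficient Regular Delivery of Packets Within $12\sqrt{N-L}$ of Optimal for $N$ Heterogeneous Clients and $L$ Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless sensor network often has to deliver the measurements of each sensor at regular intervals while spending little energy. Guo, Singh, Kumar and Niu modeled this task as a restless bandit with $N$ clients and $L$ unreliable channels. They showed that the Whittle Index policy is asymptotically optimal if the clients fall into finitely many fixed classes, $L$ is proportional to $N$, and a fluid model has a global attractor. We construct a modified index policy, with one counter and one bit per client, whose total average cost is within $12\sqrt{N-L}$ of the relaxed bound, and hence of the optimum. No attractor or mixing assumption is needed. The guarantee holds for all $1\le L<N$ and for arbitrary known success probabilities, inter-delivery thresholds and energy costs. Thus the gap per client vanishes uniformly over all instances, even with a single channel. For each $N$ and $L$ we also give an instance on which every policy is at least $\sqrt{N-L}/12$ from the relaxed bound. Finally, the unmodified Whittle Index policy has no such uniform guarantee: with one channel and parameters that depend on $N$, its optimality gap can grow linearly in $N$.
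\end{abstract}

\section{Introduction}
The controllers of a cyber-physical system act on measurements that reach them over lossy wireless links. A long silence from any one sensor degrades control, while every transmission drains a battery. A scheduler therefore has to keep inter-delivery times short using few channels and little energy. The sensors may far outnumber the channels, and their link qualities and timing requirements may differ by orders of magnitude.

Guo, Singh, Kumar and Niu \cite{Guo} formulated this problem for $N$ clients, at most $L$ of which can transmit in a slot, and computed its Whittle indices \cite{Whittle}. Their main theorem, which rests on \cite{WW,Verloop}, says that the reward per client of the Whittle Index policy approaches that of a relaxed problem as $N\to\infty$. It requires a fixed finite set of client classes, a fixed ratio $\alpha=L/N$, and a global attractor for the fluid model. It gives no rate.

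Later work has relaxed these restrictions in part. Gast, Gaujal and Yan \cite{GGY} obtained an exponential rate for the Whittle Index policy under attractor and non-singularity conditions. For the related age-of-information cost, Kriouile, Assaad and Maatouk \cite{KAM} proved convergence of the fluid model for two classes under a condition on $\alpha$, and Jiang \cite{Jiang} derived asymptotically optimal threshold policies from fluid limits. Hong, Xie, Chen and Wang \cite{FTVA,ID} dispensed with the attractor by changing the policy, and obtained a gap of $O(1/\sqrt N)$ per arm. Faster rates are known for identical arms under non-degeneracy and local stability \cite{TwoSet,Hong26}.

The result closest to ours is that of Zhang, Hong and Wang \cite{ZHW}, who obtained a gap of $O(1/\sqrt N)$ per arm for general, fully heterogeneous arms. They keep $\alpha$ and the state space fixed, and require uniformly bounded rewards and mixing times. Their theorem thus does not cover $L=o(N)$, or populations whose time scales grow with $N$. For recharging bandits, where every activation resets the arm, there is a guarantee free of such parameters \cite{PCS}. Its relative loss is of order $1/\sqrt L$, which does not vanish when $L$ is fixed.

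In this paper, we remove all three restrictions of \cite{Guo}, and obtain a rate with an absolute constant, by modifying the policy. The Whittle indices are used to assign a reference schedule to each client. A client requests a channel when its reference schedule does, or when it is owed a delivery, and the requests with the most reliable links are served first. For all $1\le L<N$ and all client parameters, the total reward of this policy is within $12\sqrt{N-L}$ of the relaxed optimum (Theorem~\ref{th:main}). The requests may instead be ranked by their Whittle indices, with weaker bounds that still give asymptotic optimality whenever $L\to\infty$.

We then prove two lower bounds. For every $N$ and $L$, there is an instance on which no policy comes closer than $\sqrt{N-L}/12$ to the relaxed optimum (Theorem~\ref{th:lower}). The worst-case gap of the relaxation is therefore $\Theta(\sqrt{N-L})$ over the whole range of $L$. Gaps of order $\sqrt N$ at fixed $\alpha$ were known for other bandits \cite{GGY,TwoSet}. Also, the unmodified Whittle Index policy can lose a constant per client when $L=1$ and the parameters depend on $N$ (Theorem~\ref{th:whittle}), so a uniform guarantee requires a change of policy. We do not decide whether the attractor assumption of \cite{Guo} always holds for fixed classes.

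Several ingredients come from earlier work. Letting real arms follow independent simulated arms is the idea of \cite{FTVA}. Fixed priorities among arms are used in \cite{ID,ZHW}, independent random phases in \cite{KI,PCS}, and delivery debts in \cite{HBK}. Our analysis uses Kingman's quadratic drift argument \cite{Kingman} and the summation over priority levels familiar from conservation laws \cite{SY}. The new step is Theorem~\ref{th:debt}, which bounds the number of clients that are owed a delivery independently of all their time scales.

\section{System Model}
We use the model of \cite{Guo}. An access point (AP) serves $N$ clients in slots $t=0,1,\ldots$. Let $U_n(t)=1$ if client $n$ is served in slot $t$, and $U_n(t)=0$ otherwise. A policy may be randomized and history dependent. It is \textit{feasible} if $\sum_n U_n(t)\le L$ for all $t$. Throughout, $1\le L<N$, and
\[
M:=N-L,\qquad \alpha:=L/N .
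\]

An attempt by client $n$ uses $E_n\ge0$ units of energy. It delivers a packet with probability $p_n\in(0,1)$, independently of the past and of the other attempts. Put $q_n:=1-p_n$. The \textit{age} $X_n(t)$ starts from an arbitrary value. It satisfies $X_n(t+1)=0$ after a delivery in slot $t$, and $X_n(t+1)=X_n(t)+1$ otherwise.

Client $n$ has an integer inter-delivery threshold $\tau_n\ge1$, and pays a unit penalty in every slot with $X_n(t)\ge\tau_n$. For $t\ge \tau_n$, this happens exactly when it has no delivery in slots $t-\tau_n,\ldots,t-1$. Energy is weighted by $\eta\ge0$. All parameters are known to the AP.

For a process $F(t)$ and a horizon $T$, write
\[
\av{F}:=\frac1T\sum_{t=0}^{T-1}\E F(t).
\]
Unless a limit is taken, statements involving $\av{\cdot}$ hold for every $T\ge1$. The reward of a policy $\pi$ is
\[
R_\pi:=-\limsup_{T\to\infty}\sum_{n=1}^N\av{\ind{X_n\ge\tau_n}+\eta E_nU_n}.
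\]
Let $\Ropt$ be the supremum of $R_\pi$ over feasible policies. Let $\Rrel\ge\Ropt$ be its supremum under the relaxed constraint $\limsup_T\sum_n\av{U_n}\le L$. These rewards are totals over all clients.

The Whittle index computed in \cite{Guo} is
\begin{equation}\label{eq:W}
W_n(i)=p_n(i+1)q_n^{\tau_n-i-1}-\eta E_n,\quad 0\le i<\tau_n,
\end{equation}
with $W_n(i)=W_n(\tau_n-1)$ for $i\ge\tau_n$. It is nondecreasing in $i$. The \textit{Whittle Index policy} serves the clients with positive index $W_n(X_n(t))$ in decreasing order of index, up to $L$ of them. Its reward is denoted by $\Rind$.

\section{Reduction to a Rate Allocation Problem}
The relaxed problem is solved in \cite{Guo} through its dual. We need the solution in terms of attempt rates, and derive it directly. For $a\in[0,1]$, define
\begin{align*}
f_n(a)&:=\max_{k\in\{0,\ldots,\tau_n\}}q_n^{\tau_n-k}(1-kp_na),\\
c_n(a)&:=f_n(a)+\eta E_na .
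\end{align*}
Both functions are convex. Also $0\le f_n\le 1$ and $c_n(0)=1$.

The \textit{reference process} of client $n$ with rate $a\in(0,1]$ is defined as follows. Put
\[
\mu:=\frac{1/a-1}{p_n},\qquad \theta:=\lfloor\mu\rfloor,
\]
and let $\Theta\in\{\theta,\theta+1\}$ be a random variable with mean $\mu$. A counter $H_n(t)\in\{0,\ldots,\theta+1\}$ decreases by one per slot while it is positive. When it is zero, the process makes an attempt, which succeeds with probability $p_n$. After a failure, the counter stays at zero. After a success, its next value is a fresh copy of $\Theta$. Let $A_n(t):=\ind{H_n(t)=0}$.

The counter starts from its stationary distribution,
\[
\Pb[H_n=0]=a,\quad \Pb[H_n=h]=ap_n\Pb[\Theta\ge h],\ h\ge1 .
\]
For $a=0$, we set $A_n(t)\equiv0$. In all cases $\E A_n(t)=a$.

\begin{lemma}\label{le:single}
For each client $n$, the following hold.
\begin{enumerate}
\item Under any policy,
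\begin{equation}\label{eq:single}
\av{\ind{X_n\ge\tau_n}}\ge f_n(\av{U_n})-\tau_n/T .
\end{equation}
\item The reference process with rate $a$ has no success in a given window of $\tau_n$ slots with probability $f_n(a)$. For $a>0$,
\begin{equation}\label{eq:f}
f_n(a)=q_n^{\tau_n-k}(1-kp_na),\quad k=\min\{\theta+1,\tau_n\}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the subscript $n$. For 1), we may assume $T>\tau$. Fix $k\le\tau$. By the union bound, there is no delivery in slots $t,\ldots,t+k-1$ with probability at least $1-p\sum_{u=t}^{t+k-1}\E U(u)$. Each further slot has no delivery with conditional probability at least $q$. Hence
\[
\Pb[X(t+\tau)\ge\tau]\ge q^{\tau-k}\Big(1-p\sum_{u=t}^{t+k-1}\E U(u)\Big).
\]
Summing over $0\le t<T-\tau$, dividing by $T$ and maximizing over $k$ gives \eqref{eq:single}.

For 2), the case $a=0$ is clear. Otherwise, take $k$ as in \eqref{eq:f}. Successes are at least $\theta+1$ slots apart, so the first $k$ slots of the window contain at most one. They therefore contain none with probability exactly $1-kpa$. If they contain none and $k<\tau$, then $k=\theta+1$ and the counter has reached zero. The process then attempts in every slot until it succeeds. So the probability in question is $q^{\tau-k}(1-kpa)$. This is at most $f(a)$ by definition. It is at least $f(a)$ by 1), applied to $U=A$ with $T\to\infty$.
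\end{proof}

For $\ell\ge0$, define
\begin{equation}\label{eq:C}
C(\ell):=\min\Big\{\sum_nc_n(a_n):\ \mathbf a\in[0,1]^N,\ \sum_na_n\le\ell\Big\}.
\end{equation}

\begin{corollary}\label{co:relaxed}
We have $\Rrel=-C(L)$. For $0\le\delta\le L$,
\begin{equation}\label{eq:margin}
C(L-\delta)\le C(L)+\delta N/L .
\end{equation}
\end{corollary}
\begin{proof}
Under the relaxed constraint, every limit point of $(\av{U_n})_n$ as $T\to\infty$ is feasible for $C(L)$. So \eqref{eq:single} gives $\Rrel\le-C(L)$. If $\mathbf a$ attains $C(L)$, running the reference processes with rates $a_n$ gives equality. By convexity and $c_n(0)=1$, the rates $(1-\delta/L)\mathbf a$ cost at most $(1-\delta/L)C(L)+\delta N/L$. Since $C(L)\ge0$, this proves \eqref{eq:margin}.
\end{proof}

By \eqref{eq:W} and \eqref{eq:f}, for each integer $\theta\ge0$,
\begin{equation}\label{eq:slope}
c_n'(a)=-W_n(\theta)\ \text{ if }\ \frac1{1+(\theta+1)p_n}<a<\frac1{1+\theta p_n}.
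\end{equation}
Thus \eqref{eq:C} is solved by sorting the Whittle indices. Starting from $\mathbf a=\mathbf 0$, one raises the rates through these intervals in decreasing order of index, until the budget $\ell$ is spent or no positive index remains.

\section{Tracking the Solution of the Relaxed Problem}
\subsection{Construction of the Policy}
Fix a \textit{margin} $\delta\in(0,L]$, and let $\mathbf a$ attain $C(L-\delta)$. For each client $n$, the AP keeps the counter of a reference process with rate $a_n$, and a \textit{debt bit} $Z_n(t)$. The counters start independently from their stationary distributions, and $Z_n(0)=0$. A \textit{tracking policy} performs the following steps in slot $t$.
\begin{enumerate}
\item Client $n$ \textit{requests} a channel if
\[
Q_n(t):=\max\{A_n(t),Z_n(t)\}=1 .
\]
\item The AP serves exactly $\min\{L,\sum_nQ_n(t)\}$ clients, all of them requesting. Let $G_n(t):=Q_n(t)-U_n(t)$ indicate that client $n$ is \textit{blocked}.
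\item If client $n$ is served, $S_n(t)\in\{0,1\}$ is the outcome of its attempt. Otherwise, the AP draws $S_n(t)$ as an independent Bernoulli$(p_n)$ variable.
\item The counter is updated, with $S_n(t)$ as the outcome of the reference attempt if $A_n(t)=1$. The debt bit becomes
\begin{equation}\label{eq:Z}
Z_n(t+1)=Z_n(t)+S_n(t)\big(G_n(t)-Z_n(t)\big).
\end{equation}
\end{enumerate}
In words, a debt arises when the reference process succeeds while the client is blocked. It is cleared by the next real delivery, and in no other way. Tracking policies differ only in the selection made in step 2).

\textit{Tracking Index Policy}: Label the clients so that $p_1\ge\cdots\ge p_N$. In step 2), serve the clients with the largest positive values of the index $p_nQ_n(t)$, breaking ties in favor of smaller labels.

Let $\mathcal F_t$ be the history up to and including the selection in slot $t$. Given $\mathcal F_t$, the $S_n(t)$ are independent Bernoulli$(p_n)$ variables, whichever clients were selected. Consequently, under every tracking policy, the processes $A_1,\ldots,A_N$ are independent stationary reference processes.

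\begin{lemma}\label{le:compare}
Under any tracking policy, for each $n$,
\begin{enumerate}
\item $\av{Z_n}\le\av{G_n}$ and $\av{U_n}\le a_n$;
\item $\av{\ind{X_n\ge\tau_n}}\le f_n(a_n)+\av{Z_n}+\tau_n/T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Summing \eqref{eq:Z} gives $0\le\E Z_n(T)=p_nT\av{G_n-Z_n}$. Since $Q_n\le A_n+Z_n$, we also have $G_n-Z_n\le A_n-U_n$. This proves 1).

For 2), let $t\ge\tau_n$ and $X_n(t)\ge\tau_n$, so that there is no delivery in slots $t-\tau_n,\ldots,t-1$. If the reference process succeeded in one of these slots, then the client was blocked in that slot, and its debt has not been cleared since. Hence either the reference process had no success in the window, or $Z_n(t)=1$. Now apply Lemma~\ref{le:single}.
\end{proof}

\subsection{Bounds on the Total Debt}
It remains to bound $\sum_n\av{Z_n}$. Define
\begin{gather*}
v_n:=a_n(1-a_n),\qquad V_n:=\sum_{j\le n}v_j,\qquad V:=V_N,\\
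\xi_n(t):=\sum_{j\le n}\big(a_j-A_j(t)\big),\qquad \bar Z_n(t):=\sum_{j\le n}Z_j(t).
\end{gather*}
By independence, $\xi_n(t)$ has mean $0$ and variance $V_n$.

We first consider an auxiliary queue fed by the reference attempts. A reference process can be almost periodic, and can mix arbitrarily slowly. The next lemma shows that this does no harm.

\begin{lemma}\label{le:queue}
Let $\varepsilon>0$, $K_n(0)=0$, and
\[
K_n(t+1)=\big(K_n(t)-\xi_n(t)-\varepsilon\big)^+ .
\]
Then
\[
2\varepsilon\av{K_n}\le\sum_{j\le n}\frac{2v_j}{p_j}-V_n+\varepsilon^2 .
\]
\end{lemma}
\begin{proof}
Squaring the recursion and summing over $t$ gives
\[
2\varepsilon\av{K_n}\le-2\av{K_n\xi_n}+V_n+\varepsilon^2 .
\]
We have $-\E[K_n(t)\xi_n(t)]=\sum_{j\le n}\mathrm{Cov}(K_n(t),A_j(t))$. So it suffices to bound the $j$-th covariance by $v_j(1/p_j-1)$. This is trivial if $v_j=0$. Otherwise, it is equivalent to
\begin{equation}\label{eq:cond}
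\E[K_n(t)\,|\,A_j(t)\!=\!1]-\E[K_n(t)\,|\,A_j(t)\!=\!0]\le\frac1{p_j}-1 .
\end{equation}

Extend $A_j$ to a stationary process on all integer times. Its attempt times are the visits of a Markov chain to the state $0$, so they form a stationary renewal process. The gaps are distributed as $1+\beta\Theta$, where $\beta$ is Bernoulli$(p_j)$ and independent of $\Theta\in\{\theta,\theta+1\}$. The two conditional laws of the attempt times before $t$ are as follows.
\begin{itemize}
\item Given $A_j(t)=1$, they are $t-\Gamma_1$, $t-\Gamma_1-\Gamma_2$, and so on, with i.i.d.\ gaps $\Gamma_i=1+\beta_i\Theta_i$.
\item Given $A_j(t)=0$, the latest one is $t-J$ with $1\le J\le\theta+1$. The gaps before it are i.i.d.\ with the same law as above, and independent of $J$.
\end{itemize}

Let $\kappa$ be the first $i$ with $\beta_i=1$. Then $\E\kappa=1/p_j$, $\Gamma_\kappa\ge\theta+1$, and $\Gamma_{\kappa+1},\Gamma_{\kappa+2},\ldots$ are again i.i.d. Couple the two configurations by using these as the gaps of the second one, with $J$ drawn independently. As $\Gamma_\kappa\ge J$, for each $i\ge0$ the $(\kappa+i)$-th latest attempt of the first configuration is no later than the $(1+i)$-th latest attempt of the second. Hence every window $\{t-u,\ldots,t-1\}$ contains at most $\kappa-1$ more attempts in the first configuration than in the second.

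The other reference processes are independent of $A_j$, and we take them to be the same in both configurations. Since
\[
K_n(t)=\max_{0\le u\le t}\ \sum_{t'=t-u}^{t-1}\big(-\xi_n(t')-\varepsilon\big),
\]
the first value of $K_n(t)$ exceeds the second by at most $\kappa-1$. This proves \eqref{eq:cond}.
\end{proof}

\begin{theorem}\label{th:debt}
Let $\nu:=\min\{L,M\}$, $\rho:=\max_np_n/\min_np_n$, $s:=L-\sum_na_n\ge\delta$, and
\[
D:=\frac{3V+2\nu}{\delta}+\frac{7\delta}{4}+2\sqrt V .
\]
\begin{enumerate}
\item Under the Tracking Index Policy, $\av{\bar Z_N}\le D$.
\item Under any tracking policy, $\av{\bar Z_N}\le\rho D$.
\item Under any tracking policy, $\av{\bar Z_N}\le MV/(s^2+V)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Call $n$ a \textit{priority level} if, in every slot,
\[
\sum_{j\le n}U_j=\min\Big\{L,\sum_{j\le n}Q_j\Big\}.
\]
Under any tracking policy, $N$ is a priority level. Under the Tracking Index Policy, every $n$ is. We omit the argument $t$ where no confusion arises.

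\textit{Step 1: drift at one priority level.} Fix a priority level $n$. Since $\sum_{j\le n}Q_j\le L-\delta-\xi_n+\bar Z_n$, we have $\sum_{j\le n}G_j\le(\bar Z_n-\xi_n-\delta)^+$. With
\[
e_n:=(\delta+\xi_n-\bar Z_n)^+,
\]
the identity $x^+=x+(-x)^+$ turns this into
\begin{equation}\label{eq:drift}
\sum_{j\le n}(G_j-Z_j)\le-\xi_n-\delta+e_n .
\end{equation}
Let $B_n:=\sum_{j\le n}Z_j/p_j$. By \eqref{eq:Z},
\begin{align*}
B_n(t+1)-B_n(t)&=\sum_{j\le n}(G_j-Z_j)+\Delta_n,\\
\Delta_n&:=\sum_{j\le n}\Big(\frac{S_j}{p_j}-1\Big)(G_j-Z_j).
\end{align*}
Given $\mathcal F_t$, the term $\Delta_n$ has mean zero and variance at most $\sum_{j\le n}|G_j-Z_j|/p_j$.

Take $K_n$ from Lemma~\ref{le:queue} with $\varepsilon=\delta/2$, and put $\Phi:=(B_n-K_n)^+$. The increment of $K_n$ is at least $-\xi_n-\varepsilon$. So \eqref{eq:drift} gives
\[
\Phi(t+1)\le\big(\Phi(t)+e_n-\varepsilon+\Delta_n\big)^+ .
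\]
Square this inequality, take expectations, and sum over $t$. As $\Phi(0)=0$ and $\Phi\le B_n$, we obtain
\[
2\varepsilon\av{\Phi}\le2\av{B_ne_n}+\av{(e_n-\varepsilon)^2}+\av{\Delta_n^2}.
\]
From $0\le e_n\le(2\varepsilon+\xi_n)^+$ we get $(e_n-\varepsilon)^2\le\varepsilon^2+(\varepsilon+\xi_n)^2$. The middle term is therefore at most $2\varepsilon^2+V_n$. Using $B_n\le K_n+\Phi$ and Lemma~\ref{le:queue},
\begin{equation}\label{eq:level0}
\delta\av{B_n}\le\frac{3\delta^2}4+\sum_{j\le n}\frac{2v_j+\av{|G_j-Z_j|}+2\av{Z_je_n}}{p_j}.
\end{equation}

\textit{Step 2: error terms that do not depend on the level.} Let $\xi^*:=\max\{0,\xi_1,\ldots,\xi_N\}$. For $j\le n$, we have $e_n\le(\delta+\xi^*-\bar Z_j)^+$. Define
\[
r_j:=2v_j+\av{|G_j-Z_j|}+2\av{Z_j(\delta+\xi^*-\bar Z_j)^+}.
\]
Then \eqref{eq:level0} gives, at every priority level $n$,
\begin{equation}\label{eq:level}
\delta\sum_{j\le n}\frac{\av{Z_j}}{p_j}\le\frac{3\delta^2}4+\sum_{j\le n}\frac{r_j}{p_j}.
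\end{equation}

We now bound $\sum_jr_j$. By Lemma~\ref{le:compare}, $\av{G_j-Z_j}\ge0$, so $\av{|G_j-Z_j|}\le2\av{(G_j-Z_j)^+}$. Moreover $(G_j-Z_j)^+\le\min\{A_j,G_j\}$, while $\sum_j\E A_j\le L$ and $\sum_jG_j\le M$. Thus
\[
\sum_j\av{|G_j-Z_j|}\le2\nu .
\]
As $j$ runs through the clients with $Z_j=1$, the partial sum $\bar Z_j$ takes the values $1,2,\ldots$ in turn. Hence
\begin{align*}
2\sum_jZ_j(\delta+\xi^*-\bar Z_j)^+&\le2\sum_{i\ge1}(\delta+\xi^*-i)^+\\
&\le(\delta+\xi^*)^2 .
\end{align*}
To bound $\xi^*$, set $\zeta_{N+1}:=0$ and $\zeta_j:=(a_j-A_j+\zeta_{j+1})^+$, so that $\zeta_1=\xi^*$. Since $A_j$ is independent of $\zeta_{j+1}$, we have $\E\zeta_j^2\le v_j+\E\zeta_{j+1}^2$. Therefore $\E[(\xi^*)^2]\le V$ and $\E[(\delta+\xi^*)^2]\le(\delta+\sqrt V)^2$. Altogether,
\begin{align}
\frac{3\delta^2}4+\sum_jr_j&\le\frac{3\delta^2}4+2V+2\nu+(\delta+\sqrt V)^2\nonumber\\
&=\delta D .\label{eq:r}
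\end{align}

\textit{Step 3: summation over levels.} For 1), put $p_{N+1}:=0$. Multiply \eqref{eq:level} by $p_n-p_{n+1}\ge0$ and sum over $n$. Since $\sum_{n\ge j}(p_n-p_{n+1})=p_j$, all the factors $1/p_j$ cancel, and
\[
\delta\av{\bar Z_N}\le\frac{3\delta^2}{4}p_1+\sum_jr_j\le\delta D .
\]
For 2), multiply \eqref{eq:level} at $n=N$ by $\max_jp_j$ and use \eqref{eq:r}.

\textit{Step 4: idle channels.} For 3), let $I:=L-\sum_nU_n$. By Lemma~\ref{le:compare}, $\av I\ge s$. Since $Q_n\ge A_n$, we have $0\le I\le(s+\xi_N)^+$, so $\av{I^2}\le s^2+V$. The Cauchy--Schwarz inequality gives
\[
s^2\le\av{I}^2\le(s^2+V)\av{\ind{I>0}},
\]
that is, $\av{\ind{I=0}}\le V/(s^2+V)$. Finally, $\sum_nG_n\le M\ind{I=0}$, and $\av{\bar Z_N}\le\sum_n\av{G_n}$ by Lemma~\ref{le:compare}.
\end{proof}

\section{The Uniform Near-Optimality of the Tracking Index Policy}
We now choose the margin so as to balance its cost \eqref{eq:margin} against the debt. Let
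\[
\delta^\star:=2\alpha\sqrt M .
\]
Since $2\sqrt M\le M+1\le N$, we have $\delta^\star\in(0,L]$.

\begin{theorem}\label{th:main}
Let $1\le L<N$. The following hold for all $p_n\in(0,1)$, $\tau_n\ge1$, $E_n\ge0$ and $\eta\ge0$, and for all initial ages.
\begin{enumerate}
\item The Tracking Index Policy $\pi$ with margin $\delta^\star$ satisfies
\[
\Ropt-R_\pi\le\Rrel-R_\pi\le12\sqrt{N-L}.
\]
\item Every tracking policy $\pi$ with margin $\delta^\star$ satisfies
\[
\Rrel-R_\pi\le\Big(2+10\,\frac{\max_np_n}{\min_np_n}\Big)\sqrt{N-L}.
\]
\item Every tracking policy $\pi$ with margin $L^{2/3}$ satisfies
\[
\Rrel-R_\pi\le2NL^{-1/3}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{le:compare}, the average cost of a tracking policy over $T$ slots is at most $C(L-\delta)+\av{\bar Z_N}+\sum_n\tau_n/T$. So Corollary~\ref{co:relaxed} gives
\begin{equation}\label{eq:gap}
\Rrel-R_\pi\le\frac{\delta}{\alpha}+\limsup_{T\to\infty}\av{\bar Z_N}.
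\end{equation}
Let $\delta=\delta^\star$. The first term is then $2\sqrt M$. By concavity of $a(1-a)$,
\[
V\le\frac{(L-s)(M+s)}N\le\alpha(M+s).
\]

Suppose first that $s\le M/3$. Then $V\le4\alpha M/3$. Also $\nu=LM/\max\{L,M\}\le2\alpha M$. Hence
\[
D\le\Big(4+\frac72+\frac4{\sqrt3}\Big)\sqrt M\le10\sqrt M ,
\]
and statements 1) and 2) follow from the corresponding statements of Theorem~\ref{th:debt}.

Suppose next that $s>M/3$. Then $M<3s$ and $V<4s$. Statement 3) of Theorem~\ref{th:debt} gives $\av{\bar Z_N}\le\min\{M,12\}\le\sqrt{12M}$, and 1) and 2) follow again.

For 3), let $\delta=L^{2/3}$. The first term in \eqref{eq:gap} is $NL^{-1/3}$. Since $V\le L$ and $s\ge\delta$, the second is at most $ML/\delta^2\le NL^{-1/3}$.
\end{proof}

By statement 1), the gap per client is at most $12/\sqrt N$ along any sequence of instances, however $L$ and the client parameters vary with $N$. Statements 2) and 3) apply in particular when the requests are ranked by their Whittle indices $W_n(X_n(t))$. That ranking thus has a gap of $O(1/\sqrt N)$ per client in the setting of \cite{Guo}, with no attractor assumption. With the margin $L^{2/3}$, it is asymptotically optimal for arbitrary clients whenever $L\to\infty$.

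The reference process with a given rate does not depend on $\tau_n$. This allows more general penalties.

\begin{corollary}
Replace the penalty $\ind{X_n\ge\tau_n}$ by $\varphi_n(X_n)$, where each $\varphi_n:\{0,1,\ldots\}\to[0,1]$ is nondecreasing. Then Theorem~\ref{th:main} still holds, provided $f_n(a)$ is replaced in the definition of $c_n$ by the mean penalty of the reference process with rate $a$.
\end{corollary}
\begin{proof}
Subtracting a constant, we may write $\varphi_n(x)=\sum_{\tau\ge1}w_{n,\tau}\ind{x\ge\tau}$, with $w_{n,\tau}\ge0$ and $\sum_\tau w_{n,\tau}\le1$. Let $f_{n,\tau}$ be the original function $f_n$ for the threshold $\tau$. By Lemma~\ref{le:single}, the new function is $f_n=\sum_\tau w_{n,\tau}f_{n,\tau}$. It is continuous and convex, with values in $[0,1]$.

In \eqref{eq:single} and in statement 2) of Lemma~\ref{le:compare}, the error $\tau/T$ may be replaced by $\min\{1,\tau/T\}$. Sum these inequalities with weights $w_{n,\tau}$. The total error tends to zero as $T\to\infty$, by dominated convergence. Corollary~\ref{co:relaxed} and \eqref{eq:gap} follow as before, and Theorem~\ref{th:debt} does not involve the penalties.
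\end{proof}

\section{Lower Bounds}
\subsection{The Gap of the Relaxation}
We use an inequality of Berend and Kontorovich \cite{BK}. If $Y$ is Binomial$(k,p)$ with $k\ge2$ and $1/k\le p\le1-1/k$, then $\E|Y-kp|\ge\sqrt{kp(1-p)/2}$. In particular, if $kp=M$ is an integer and $0<p<1$, then
\begin{equation}\label{eq:BK}
\E(M-Y)^+=\tfrac12\E|Y-M|\ge\sqrt{M(1-p)/8}.
\end{equation}

\begin{theorem}\label{th:lower}
For all $1\le L<N$, there is an instance with $\eta=0$ and at most two classes of clients for which
\[
\Rrel-\Ropt\ge\tfrac1{12}\sqrt{N-L}.
\]
The parameters and proportions of the classes depend only on $\alpha$.
\end{theorem}
\begin{proof}
Consider a class with success probability $p=1-q$ and threshold $\theta+1$, under any feasible policy. Let $F$ be the number of its clients with no delivery in slots $t,\ldots,t+\theta-1$. Let $\ell$ be the number of its clients served in slot $t+\theta$. The expected penalty of the class in slot $t+\theta+1$ is at least
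\begin{equation}\label{eq:window}
\E\big[F-p\min\{F,\ell\}\big]=\E\big[qF+p(F-\ell)^+\big].
\end{equation}

\textit{Case 1: $L\le2M$.} Let $\theta:=\lceil3M/(2L)\rceil$ and $p:=M/(L\theta)$. Since $3M/(2L)\ge3/4$, we have $p\in[1/3,2/3]$. Give all clients this success probability and the threshold $\theta+1$. By \eqref{eq:f}, the rate $L/N=1/(1+p\theta)$ costs $qL/N$. So $\Rrel\ge-qL$.

Pad the attempts in each slot with independent dummy trials, up to a total of $L$. The number of deliveries in $\theta$ slots is then at most a Binomial$(L\theta,p)$ variable $Y$, whose mean is $M$. Thus $F\ge N-Y$ and $\ell\le L$, and \eqref{eq:window} is at least $qL+p\,\E(M-Y)^+$. As $p^2q\ge2/27$, inequality \eqref{eq:BK} gives
\[
\Rrel-\Ropt\ge\sqrt{M/108}\ge\sqrt M/12 .
\]

\textit{Case 2: $L>2M$.} The first class has $3M$ clients with $p=1/2$ and $\tau=2$. The second has $L-2M$ clients with $p=3/4$ and $\tau=1$. The respective rates $2/3$ and $1$ add up to $L$, and cost $1/3$ and $1/4$ per client. So
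\[
\Rrel\ge-M-(L-2M)/4 .
\]
Let $d(t)$ be the number of clients of the second class that are not served in slot $t$. The expected penalty of that class in slot $t+1$ is
\begin{equation}\label{eq:second}
(L-2M)/4+\tfrac34\E d(t).
\end{equation}

The first class makes at most $2M+d(t)$ attempts in slot $t$. Let $Y$ count the successes among the first $2M$ of them, padded if necessary, and let $Y'$ count the remaining successes. Then $Y$ is Binomial$(2M,1/2)$ and $\E Y'\le\E d(t)/2$. Apply \eqref{eq:window} with $\theta=1$, $F\ge3M-Y-Y'$ and $\ell\le2M+d(t+1)$. The expected penalty of the first class in slot $t+2$ is at least
\begin{align*}
\E\big[\tfrac12F+\tfrac13(F-\ell)^+\big]\ge{}&M+\tfrac13\E(M-Y)^+\\
&-\tfrac5{12}\E d(t)-\tfrac13\E d(t+1).
\end{align*}
Add \eqref{eq:second} and average over $t$. The terms in $d$ cancel in the limit, since $\frac5{12}+\frac13=\frac34$. By \eqref{eq:BK},
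\[
\Rrel-\Ropt\ge\tfrac13\E(M-Y)^+\ge\sqrt M/12 .\qedhere
\]
\end{proof}

Theorems~\ref{th:main} and \ref{th:lower} together show that, for all $1\le L<N$,
\[
\tfrac1{12}\sqrt{N-L}\le\sup\,(\Rrel-\Ropt)\le12\sqrt{N-L},
\]
where the supremum is over all instances with $N$ clients and $L$ channels. This sharpness concerns the worst-case distance to $\Rrel$, the benchmark used in \cite{Guo}. It does not exclude a smaller distance to $\Ropt$, or faster rates on particular instances.

\subsection{The Unmodified Whittle Index Policy}
The last result shows what can go wrong without tracking. A client with a poor link can acquire the highest index and keep it for a long time, during which the clients with good links all miss their thresholds. The example has $L=1$ and parameters that depend on $N$, so it lies outside the scope of the theorem of \cite{Guo}.

\begin{theorem}\label{th:whittle}
For $L=1$ and every even $N$, there is an instance with two classes of clients on which, under any tie-breaking rule,
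\[
\Rrel-\Rind\ge N/60-1/2 .
\]
Consequently, $\Ropt-\Rind\ge N/60-12\sqrt N-1/2$.
\end{theorem}
\begin{proof}
Let $N=2m$ and $\eta=1$. There are $m$ \textit{fast} clients, with success probability $1/2$, threshold $4m$ and energy cost $0$. There are $m$ \textit{slow} clients, with
\[
p=1-q=\frac1{8m},\qquad\tau=40m^2,\qquad E=2m .
\]
By \eqref{eq:W}, the index of a fast client never exceeds $2m$. A slow client of age at least $\tau-1$ has index $3m$. Whenever such a client is present, the channel therefore goes to a slow client.

Let $\theta\le\tau-1$ be the least age at which the slow index is positive. From \eqref{eq:W} and $p\tau=5m$,
\[
1+p\theta>2m,\qquad q^{\tau-\theta-1}>2/5 .
\]
By \eqref{eq:slope}, the cost function of a slow client attains its minimum $c^\star$ at the rate $1/(1+p\theta)<1/(2m)$. By \eqref{eq:f}, a fast client with rate $1/(1+2m)$ costs $1/(1+2m)$. These rates add up to less than $1$, so
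\begin{equation}\label{eq:exrel}
\Rrel\ge-mc^\star-1/2 .
\end{equation}

Now run the Whittle Index policy, and let $T\to\infty$ with $m$ fixed. By \eqref{eq:single}, the slow clients cost at least $mc^\star-o(1)$ in total. Let $\sigma$ be the sum of $\av{U_n}$ over the slow clients. For each slow client $n$, the first paragraph and \eqref{eq:single} give
\[
\sigma\ge\av{\ind{X_n\ge\tau}}\ge1-5m\av{U_n}-o(1).
\]
Averaging over these clients gives $\sigma\ge1/6-o(1)$.

Put $b:=\tau-1+4m$, and call a slot \textit{late} if a slow client of age at least $b$ is served in it. If $t\ge4m$ is late, that client had age at least $\tau-1$ in each of the preceding $4m$ slots. No fast client was served in those slots, so all $m$ fast clients pay a penalty in slot $t$.

After a delivery, a slow client makes at most $b-\theta$ attempts at ages below $b$. It therefore reaches age $b$ before its next delivery with conditional probability at least
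\[
q^{b-\theta}=q^{\tau-\theta-1}q^{4m}\ge\tfrac25\cdot\tfrac12=\tfrac15 .
\]
In that event, its next delivery, if there is one, falls in a late slot. The slow clients have $p\sigma T$ deliveries before time $T$ in expectation. All but at most $m$ of these are followed by another delivery of the same client before time $T$. So the expected number of deliveries in late slots before time $T$ is at least $p\sigma T/5-m$. This number is $p$ times the expected number of late slots before time $T$.

Hence the expected fraction of late slots is at least $1/30-o(1)$, and $\Rind\le-mc^\star-m/30$. Together with \eqref{eq:exrel}, this proves the first claim. The second follows from Theorem~\ref{th:main}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Guo} X. Guo, R. Singh, P. R. Kumar, and Z. Niu, ``Optimal energy-efficient regular delivery of packets in cyber-physical systems,'' arXiv:1502.07809, 2015.
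\bibitem{Whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol. 25A, pp. 287--298, 1988.
\bibitem{WW} R. R. Weber and G. Weiss, ``On an index policy for restless bandits,'' \emph{J. Appl. Probab.}, vol. 27, pp. 637--648, 1990.
\bibitem{Verloop} I. M. Verloop, ``Asymptotically optimal priority policies for indexable and nonindexable restless bandits,'' \emph{Ann. Appl. Probab.}, vol. 26, pp. 1947--1995, 2016.
\bibitem{GGY} N. Gast, B. Gaujal, and C. Yan, ``Exponential convergence rate for the asymptotic optimality of Whittle index policy,'' arXiv:2012.09064, 2020.
\bibitem{KAM} S. Kriouile, M. Assaad, and A. Maatouk, ``On the global optimality of Whittle's index policy for minimizing the age of information,'' arXiv:2102.02528, 2021.
\bibitem{Jiang} Z. Jiang, ``Analyzing age of information in multiaccess networks by fluid limits,'' arXiv:2012.13663, 2020.
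\bibitem{FTVA} Y. Hong, Q. Xie, Y. Chen, and W. Wang, ``Restless bandits with average reward: Breaking the uniform global attractor assumption,'' arXiv:2306.00196, 2023.
\bibitem{ID} Y. Hong, Q. Xie, Y. Chen, and W. Wang, ``Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits,'' arXiv:2402.05689, 2024.
\bibitem{TwoSet} Y. Hong, Q. Xie, Y. Chen, and W. Wang, ``Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption,'' arXiv:2405.17882, 2024.
\bibitem{Hong26} Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang, ``Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs,'' arXiv:2609.38132, 2026.
\bibitem{ZHW} X. Zhang, Y. Hong, and W. Wang, ``Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs,'' arXiv:2502.06072, 2025.
\bibitem{PCS} O. Papadigenopoulos, C. Caramanis, and S. Shakkottai, ``Non-stationary bandits under recharging payoffs: Improved planning with sublinear regret,'' arXiv:2205.14790, 2022.
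\bibitem{KI} R. Kleinberg and N. Immorlica, ``Recharging bandits,'' in \emph{Proc. IEEE FOCS}, 2018, pp. 309--319.
\bibitem{HBK} I-H. Hou, V. Borkar, and P. R. Kumar, ``A theory of QoS for wireless,'' in \emph{Proc. IEEE INFOCOM}, 2009.
\bibitem{Kingman} J. F. C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol. 49, pp. 315--324, 1962.
\bibitem{SY} J. G. Shanthikumar and D. D. Yao, ``Multiclass queueing systems: Polymatroidal structure and optimal scheduling control,'' \emph{Oper. Res.}, vol. 40, pp. S293--S299, 1992.
\bibitem{BK} D. Berend and A. Kontorovich, ``A sharp estimate of the binomial mean absolute deviation with applications,'' \emph{Statist. Probab. Lett.}, vol. 83, pp. 1254--1259, 2013.
\end{thebibliography}
\end{document}
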